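# The Sample Cost of a Common Noise Source in Partially Observed Networked Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noise source shared by all nodes of a Networked Dynamical System (NDS) adds an offset $\beta$ to every entry of the noise covariance. With unlimited data, the offset does not obstruct graph recovery. We ask how many samples it costs. We assume: i) linear Gaussian dynamics whose interaction matrix is symmetric and nonnegative, with row sums $\rho<1$; ii) $m\ge4$ observed nodes, linked by edges of weight at least $\rho/d$, and any number of latent nodes; iii) noise covariance $I+\beta\mathbf 1\mathbf 1^\top$, up to a small entrywise perturbation. Both $\rho$ and the integer $d\ge2$ are known. For error probability $\delta\le1/(2m)$, and up to constants depending on $\rho$, the minimax number of samples is $d^2\log(1/\delta)$ times a factor equal to $(1+\beta)^2$ if $m\le d$, to $1+\beta/(m-d)$ if $d<m\le2d$, and to $1$ if $m>2d$. Under Laplacian weights with $d\ge8m$, we also determine the cost of verifying each individual graph. This cost is unbounded in $\beta$ exactly for split graphs and for three families with a node of extreme degree.

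**Index Terms:** Network Inference, Partial Observability, Colored Noise, Sample Complexity, Split Graphs.

## 1. Introduction

The nodes of a complex system often share a source of fluctuation, such as a global signal in brain recordings or the weather in an ecosystem. This source may be far stronger than the private noise at each node, and it correlates all pairs of nodes, whether or not they interact. Structure identification must separate these correlations from those created by the network, usually with a finite record from only some of the nodes.

Under uncorrelated noise, graph recovery for partially observed linear NDS is well developed [3, 4, 5]. The estimator $\widehat R_1-\widehat R_3$ of [3], a difference of lag covariances, is unbiased for symmetric systems with white noise of unit variance. Reference [6] shows that it attains a fixed entrywise accuracy with logarithmically many samples. Reference [7] treats correlated noise by a sparse plus low-rank method. Closest to this work, Santos, Rente, Seabra and Moura [1, 2] prove that $\widehat R_1-\widehat R_3$ is structurally consistent when the off-diagonal noise covariances are nearly equal. Their common value, the *offset* $\beta$, is absent from that condition. The guarantee is asymptotic, however, and the experiments in [1] report that standard estimators deteriorate as $\beta$ grows.

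This leaves open whether the deterioration is a defect of those estimators or a property of the problem. We show that there are three regimes, in which the number of samples is: i) *quadratic* in $\beta$; ii) *linear* in $\beta$; iii) *independent* of $\beta$. In the model of Section 2, we locate both transitions to the exact number of observed nodes and prove matching upper and lower bounds in each regime. For the Laplacian weights used in the experiments of [1], we identify the graphs responsible for the cost.

Two earlier ideas are used. First, removing a common signal reveals a matrix only up to terms $u_i+u_j$, as in compositional data analysis. Cao, Lin and Li [8] bound the resulting entrywise error by $3/m$ times the largest absolute row sum. Together with concentration, their bound gives regime iii) when $m$ is a sufficiently large multiple of $d$. It does not give the thresholds, the other regimes, or lower bounds. Second, our graph-by-graph lower bound uses the reflection introduced by Wang, Qiu and Hu [9] to construct cospectral graphs.

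## 2. Problem Formulation

We observe $n$ consecutive samples, at the nodes $S=\{1,\dots,m\}$ with $m\ge4$, of the stationary process
$$\mathbf y(t+1)=A\mathbf y(t)+\mathbf x(t+1),\qquad \mathbf x(t)\ \text{i.i.d. }\mathcal N(0,\Sigma_x).$$
The $N\times N$ matrix $A$ is symmetric and nonnegative, with $A\mathbf 1=\rho\mathbf 1$ and $0<\rho<1$. The size $N\ge m$ is arbitrary. The *observed graph* is the off-diagonal support of the submatrix $A_S$. Its edges have weight at least $\rho/d$, for an integer $d\ge2$. The noise covariance is
$$\Sigma_x=I+\beta\mathbf 1\mathbf 1^\top+\overline\Sigma,\qquad \beta\ge0,\qquad \|\overline\Sigma\|_{\max}\le\epsilon\,\frac{(\rho/d)(1-\rho^2)}{2\rho(1+\rho^2)},\tag{1}$$
where $\epsilon=10^{-3}$ and $\|\cdot\|_{\max}$ is the largest absolute entry. In units where the variance gap of [1] equals one, the bound on $\overline\Sigma$ follows from the feasibility condition of [1] tightened by the factor $\epsilon$.

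Our estimators use $\rho$, $d$ and this choice of units. They do not use $N$, $\beta$ or $\overline\Sigma$. Our lower bounds hold even if $\beta$ is known and $\overline\Sigma=0$.

Fix $0<\delta\le1/(2m)$ and put $\ell=\log(1/\delta)$. For given $m,d,\rho,\beta$, we consider two tasks:

i) *Recovery*: output the observed graph.

ii) *Ranking*: score the pairs so that every connected pair lies above every disconnected pair. This is the finite-sample form of structural consistency [4].

Let $n_{\rm rec}$ and $n_{\rm rank}$ be the least $n$ for which some estimator succeeds with probability at least $1-\delta$ on every such NDS. Throughout, $c,C>0$ and the constants implicit in $\asymp$ depend only on $\rho$.

We work with $B=(d/\rho)A_S$. It belongs to the class $\mathcal B$ of symmetric nonnegative $m\times m$ matrices with row sums at most $d$ and off-diagonal entries in $\{0\}\cup[1,\infty)$. A row of such a matrix has at most $d$ nonzero entries, counting the diagonal.

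Write $\Pi=I-\mathbf 1\mathbf 1^\top/m$ and $(u\oplus u)_{ij}=u_i+u_j$. Let $\mathsf{Osc}$ denote the largest entry minus the smallest. Every symmetric $m\times m$ matrix decomposes as
$$X=\Pi X\Pi+r(X)\oplus r(X),\qquad r(X)=\frac{X\mathbf 1}{m}-\frac{\mathbf 1^\top X\mathbf 1}{2m^2}\mathbf 1.\tag{2}$$

## 3. Sample Complexity under a Noise Offset and Partial Observability

We state the results here and prove them in the Appendix.

**Theorem 3.1 (Minimax cost of the offset).** *In the model of Section 2,*
$$n_{\rm rec}\asymp d^2\ell\times\begin{cases}(1+\beta)^2,& m\le d,\\[2pt] 1+\dfrac{\beta}{m-d},& d<m\le2d,\\[6pt] 1,& m>2d.\end{cases}$$
*The same holds for $n_{\rm rank}$, with $1+\beta$ in place of $(1+\beta)^2$ when $m\le d$.*

Thus, a single additional observed node can change the exponent of $\beta$. With $2d$ nodes, no estimator withstands an arbitrarily strong common source on a fixed sample budget. With $2d+1$ nodes, the source has no effect on the rate.

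Next, consider the *Laplacian rule* $A=\rho(I-L/d)$, where $L$ is the Laplacian of a simple graph on all $N$ nodes with maximum degree at most $d$. Off the diagonal, $B$ is then the adjacency matrix $G$ of the observed graph.

Call $u\ne0$ a *switching vector* of $G$ if all off-diagonal entries of $G+u\oplus u$ lie in $\{0,1\}$. These entries define a graph different from $G$. Set
$$\kappa(G)=\min\{\|\Pi u\|_2^2:\ u\text{ is a switching vector of }G\}.$$
If $G$ has no switching vector, we call it *rigid* and set $\kappa(G)=\infty$.

**Theorem 3.2 (Exceptional graphs).** *The switching vectors of a graph $G$ on $m\ge4$ nodes are exactly the following.*

| Vector $u$ | Condition on $G$ | $\lVert\Pi u\rVert_2^2$ |
|---|---|---|
| $e_p$ | $p$ is isolated | $1-1/m$ |
| $-e_p$ | $p$ is adjacent to all other nodes | $1-1/m$ |
| $e_p-e_q$ | $p$ is adjacent to none, and $q$ to all, of the other $m-2$ nodes | $2$ |
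| $\frac12\mathbf 1-\mathbf 1_K$ | $K$ is a clique of size $k\in\{0,\dots,m\}$, and $S\setminus K$ is independent | $k(m-k)/m$ |
| $\pm(2e_p-\frac12\mathbf 1)$ | $p$ is isolated and the rest is a clique ($+$), or $G$ is the complement of such a graph ($-$) | $4(1-1/m)$ |

*In particular, $\kappa(G)=0$ if $G$ is complete or empty, and $\kappa(G)\ge3/4$ otherwise.*

The fourth row describes the *split graphs* [10], which include the graphs of the fifth row.

Let $n_G$ be the least $n$ for which some test decides whether the observed graph equals $G$, with error probability at most $\delta$ on every NDS obeying the Laplacian rule and (1).

**Theorem 3.3 (Cost for each graph).** *Assume the model of Section 2 and the Laplacian rule.*

i) *A single polynomial-time estimator recovers every rigid observed graph with probability at least $1-\delta$ from $Cd^2\ell$ samples, for every $\beta$.*

ii) *If $d\ge8m$, then for every graph $G$ on $S$,*
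$$n_G\asymp d^2\ell\times\begin{cases}(1+\beta)^2,&\kappa(G)=0,\\ 1+\beta/\kappa(G),&0<\kappa(G)\le\infty.\end{cases}$$

## 4. Structure Identification Algorithms

Let $\widehat R_k=\frac1n\sum_{t=0}^{n-1}\mathbf y(t+k)\mathbf y(t)^\top$. The three extra samples needed for $k\le3$ do not affect the rates. With $\mathrm{Sym}\,X=(X+X^\top)/2$, define
$$Y=\frac d\rho\Big(\mathrm{Sym}\big[\widehat R_1-\widehat R_3-\rho(\widehat R_0-\widehat R_2)\big]_S+\rho I\Big),\qquad \mathcal E=Y-B.$$
The term added to the estimator of [3] cancels the bias due to $\beta$. The remaining error has three components, which respond differently to the offset.

**Lemma 4.1 (Error characterization).** *Each of the following bounds holds with probability at least $1-\delta/2$.*

(a) *If $n\ge Cd^2\ell$, then $\|\Pi\mathcal E\Pi\|_{\max}\le5\epsilon$.*

(b) *Let $1/2\le k\le d$. Let $\mathcal V$ be a nonrandom set of at most $m^{12}$ vectors with $\mathbf 1^\top v=0$, $\|v\|_1\le2$ and $\|v\|_2^2\le2/k$. If $n\ge Cd^2\ell(1+\beta/k)$, then $|v^\top r(\mathcal E)|\le3\epsilon$ for all $v\in\mathcal V$.*

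(c) *If $n\ge Cd^2\ell(1+\beta)^2$, then $\|\mathcal E\|_{\max}\le2\epsilon$.*

For $m\le d$, we threshold $Y$ at $1/2$, or rank its entries. The other cases start from $M=\Pi Y\Pi$.

**Algorithm 1 ($m>2d$).** Compute $\mu_i=\mathrm{median}_{j\in S}(M_{ij}-M_{1j})$ and form $M-\mu\oplus\mu$. Subtract the smallest entry of this matrix and threshold at $1/2$. This is a variant of Tukey's median polish [11].

**Algorithm 2 ($d<m\le2d$).** For $B'\in\mathcal B$, let $Z_p(B')=\{j\in S:B'_{pj}=0\}$. Define
$$\mathcal C=\{B'\in\mathcal B:\|\Pi B'\Pi-M\|_{\max}\le5\epsilon\},\qquad \mathcal Z=\{Z_p(B'):p\in S,\ B'\in\mathcal C\}.$$
For $U,V\in\mathcal Z$, put $v_{UV}=\mathbf 1_U/|U|-\mathbf 1_V/|V|$. Output the graph of any $B'\in\mathcal C$ such that
$$|v_{UV}^\top r(Y-B')|\le3\epsilon\quad\text{for all }U,V\in\mathcal Z.\tag{3}$$
The main step in its analysis is to show that $\mathcal Z$ has only $O(m^2)$ members. We do not claim that this search runs in polynomial time.

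**Algorithm 3 (Laplacian rule).** For distinct $i,j\ge2$, let
$$\tau_{ij}(X)=X_{ij}-X_{1i}-X_{1j}-X_{23}+X_{12}+X_{13}.$$
Round $\tau(M)$ to integers $\widehat\tau$, and output any graph $H$ with $\tau(H)=\widehat\tau$.

To find $H$, try the eight values of $(H_{12},H_{13},H_{23})$. Each remaining entry $H_{ij}$ with $i,j\ge2$ is then determined by $H_{1i}$ and $H_{1j}$. Requiring these entries to lie in $\{0,1\}$ is a 2-SAT problem, so the algorithm runs in polynomial time.

## 5. Examples

**Random graphs.** An Erdős–Rényi graph on $m$ nodes with fixed $p\in(0,1)$ is rigid with probability tending to one. Indeed, it has an induced four-cycle, so it is not split, and all its degrees lie in $[2,m-3]$. Under the Laplacian rule, Algorithm 3 therefore recovers it from $Cd^2\ell$ samples, however large the offset is.

**The estimator $F=\widehat R_1-\widehat R_3$.** Let $\overline\Sigma=0$. Suppose that four distinct observed nodes carry edges $ij,i'j'$ and non-edges $ij',i'j$. We can write $\mathbf y=\mathbf y^0+\sqrt\beta\,\gamma\mathbf 1$, where $\mathbf y^0$ is driven by white noise and $\gamma$ is an independent scalar autoregression. For fixed $n$, as $\beta\to\infty$,
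$$F_{ij}-F_{ij'}=\sqrt\beta\,\zeta+O_P(1),\qquad F_{i'j'}-F_{i'j}=-\sqrt\beta\,\zeta+O_P(1),$$
where $\zeta=\frac1n\sum_t(\gamma(t+1)-\gamma(t+3))(y^0_j(t)-y^0_{j'}(t))$ is almost surely nonzero. A correct ranking requires both differences to be positive, so its probability tends to zero. This happens even when $m>2d$, where Algorithm 1 is unaffected by $\beta$.

## 6. Concluding Remarks

We determined the sample cost of a common noise source, both in the worst case and, under the Laplacian rule with $d\ge8m$, for each observed graph. The constants depend on $\rho$, and the lower bounds use the freedom to choose the latent part of the network. Two questions remain open: the cost when the number of latent nodes is restricted, and whether the rate for $d<m\le2d$ is attainable in polynomial time.

## Appendix

### A. Proof of Lemma 4.1

We have $\mathbb E\widehat R_k=A^kR_0$, where $R_0=\sum_{i\ge0}A^i\Sigma_xA^i$. The combination of lag moments in $Y$ therefore has mean $(A-\rho I)(I-A^2)R_0$. The three terms of (1) contribute, respectively, $A-\rho I$, zero, and a matrix with entries at most
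$$\frac{2\rho(1+\rho^2)}{1-\rho^2}\|\overline\Sigma\|_{\max}\le\epsilon\rho/d$$
in absolute value. Hence $\|\mathbb EY-B\|_{\max}\le\epsilon$.

For $v\in\mathbb R^S$, extended by zero, put
$$|v|_*^2=\|v\|_2^2+\|v\|_1^2/d+\beta(\mathbf 1^\top v)^2.$$
The process $v^\top\mathbf y(t)$ has spectral density $f^*\Sigma_xf$, where $f=\sum_{j\ge0}e^{\mathrm ij\theta}A^jv$. Each of $\|f\|_2$, $\|f\|_1$ and $|\mathbf 1^\top f|$ is at most $(1-\rho)^{-1}$ times the same quantity for $v$. Since $\|\overline\Sigma\|_{\max}\le1/d$, the density is at most $C|v|_*^2$. This also bounds the operator norm of the covariance matrix of $n$ consecutive samples.

It follows that $v^\top\widehat R_kw=g^\top Jg$ for a standard Gaussian vector $g$ and a matrix $J$ of rank at most $n$ with $\|J\|\le C|v|_*|w|_*/n$. The Hanson–Wright inequality [12] states that
$$|g^\top Jg-\mathbb E\,g^\top Jg|\le C(\|J\|_F\sqrt x+\|J\|x)$$
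with probability at least $1-2e^{-x}$. Apply it with $x=20\ell\le n$ to the eight terms of $Y$. With probability at least $1-16\delta^{20}$,
$$|v^\top(Y-\mathbb EY)w|\le Cd\,|v|_*|w|_*\sqrt{\ell/n}.\tag{4}$$
A union bound over $m^{12}$ pairs $(v,w)$ costs at most $\delta/2$.

For (a), take $v=\Pi e_i$ and $w=\Pi e_j$. Their squared $*$-norms are at most $3$, and the bias is at most $4\epsilon$.

For (b), take $w=\mathbf 1/m$, so that $v^\top\mathcal Ew=v^\top r(\mathcal E)$. Here $|v|_*^2\le6/k$ and $|w|_*^2\le1+\beta$, and the bias is at most $2\epsilon$.

For (c), take coordinate vectors. Then $|e_i|_*^2\le2+\beta$, and the bias is at most $\epsilon$.

In each case, the assumed bound on $n$ makes the right side of (4) at most $\epsilon$. ∎

### B. Upper Bounds in Theorem 3.1

Below, (a)–(c) refer to Lemma 4.1. Recovery implies ranking.

**Case $m\le d$.** Recovery follows from (c). For ranking, use (a), and use (b) with $k=1$ and the vectors $e_i-e_j$. By (2), $\mathsf{Osc}(\mathcal E)\le16\epsilon<1$.

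**Case $m>2d$.** Put $r=r(B)$. By (a), $M$ is within $5\epsilon$ of $B-r\oplus r$ entrywise. Among the $m$ numbers $B_{ij}-B_{1j}$, $j\in S$, at most $d<m/2$ are positive and at most $d$ are negative. Their median is zero, so $|\mu_i-(r_1-r_i)|\le10\epsilon$.

Hence $M-\mu\oplus\mu$ is within $25\epsilon$ of $B-2r_1\mathbf 1\mathbf 1^\top$. The smallest entry of $B$ is zero, so Algorithm 1 thresholds a matrix within $50\epsilon$ of $B$.

**Case $d<m\le2d$.** Every set $Z_p(B')$ has at least $m-d\ge1$ elements. Let $\deg_{B'}(p)$ be the degree of $p$ in the graph of $B'$, and put $\eta=20\epsilon=1/50$.

**Lemma B.1 (Two candidates).** *Let $m>d$, and let $B,B'\in\mathcal B$ satisfy $\|\Pi(B'-B)\Pi\|_{\max}\le\eta$. Put $u=r(B'-B)$.*

i) *If the graphs of $B$ and $B'$ differ, there are $U=Z_{i'}(B)$ and $V=Z_i(B')$ with $v_{UV}^\top u\ge1-4\eta$.*

ii) *If some node $o$ has minimum degree in both graphs, then every node $p$ with $|u_p|\le\eta$ has the same neighbors in both.*

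*Proof.* By (2), $B'-B$ is within $\eta$ of $u\oplus u$ entrywise. We start with the usual extremal argument for tight spans [13]. Let $u_i=\max u$ and $u_{i'}=\min u$, and put $U=Z_{i'}(B)$ and $V=Z_i(B')$. Nonnegativity of $B'$ and $B$ gives
$$u_j\ge-u_{i'}-\eta\quad(j\in U),\qquad u_j\le-u_i+\eta\quad(j\in V).\tag{5}$$
Both sets are nonempty, so $|u_i+u_{i'}|\le\eta$. Therefore $2\|u\|_\infty\le\mathsf{Osc}(u)+\eta$, and both $2u_i$ and $-2u_{i'}$ are at least $\mathsf{Osc}(u)-\eta$.

i) Some entry of $B'-B$ has modulus at least one. Thus $2\|u\|_\infty\ge1-\eta$, and $\mathsf{Osc}(u)\ge1-2\eta$. By (5), $v_{UV}^\top u\ge\mathsf{Osc}(u)-2\eta\ge1-4\eta$.

ii) We claim that $\mathsf{Osc}(u)<7/4+2\eta$. Suppose otherwise. Then $B'_{ii}$ and $B_{i'i'}$ are at least $7/4$. So all nonzero entries in row $i$ of $B'$ and in row $i'$ of $B$ are at least one.

By (5), $B'_{ij}\ge7/4$ for $j\in U$. Summing row $i$ of $B'$ gives
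$$m>d\ge m-|V|+\tfrac34|U|.$$
Thus $|V|\ge\frac34|U|$. Row $i'$ of $B$ likewise gives $|U|\ge\frac34|V|$. Exchanging $B$ and $B'$ if necessary, assume $u_o\ge0$.

Put $a_j=B'_{ij}+B_{i'j}$. For every $j$,
$$a_j\ge B_{ij}+B'_{i'j}+\mathsf{Osc}(u)-2\eta\ge B'_{i'j}+7/4.$$
Also $a_j\ge2$ for $j\notin U\cup V$, since both summands are then nonzero. Consequently,
$$a_j-2\ge\tfrac34\,\mathbb 1\{j\ne i',\ B'_{i'j}>0\}-\tfrac14\,\mathbb 1\{j\in U\cup V\}.$$
Since $\sum_ja_j\le2d\le2m-2$, summing over $j$ yields
$$3\deg_{B'}(i')\le|U|+|V|-8\le\tfrac73|U|-8.$$
On the other hand, (5) and $u_o\ge0$ give $B'_{oj}\ge-u_{i'}-2\eta>0$ for all $j\in U$. Hence $\deg_{B'}(i')\ge\deg_{B'}(o)\ge|U|-1$. This contradiction proves the claim.

It follows that $\|u\|_\infty\le7/8+3\eta/2$. If $|u_p|\le\eta$, then $|B'_{pj}-B_{pj}|\le7/8+7\eta/2<1$ for all $j$. No edge at $p$ can therefore appear or disappear. ∎

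Now let $B$ be the true matrix, and define the nonrandom families
$$\mathcal C^*=\{B'\in\mathcal B:\|\Pi(B'-B)\Pi\|_{\max}\le10\epsilon\},\qquad \mathcal Z^*=\{Z_p(B'):p\in S,\ B'\in\mathcal C^*\}.$$
Lemma B.1 applies to any two members of $\mathcal C^*$.

The coordinates of $r(B')$ lie in $[-1/2,1]$, which we divide into $75$ intervals of length $\eta$. By Lemma B.1 ii), the set $Z_p(B')\setminus\{p\}$ is determined by three data: the node $p$, a node of minimum degree in $B'$, and the interval containing $r(B')_p$. Hence $|\mathcal Z^*|\le150m^2$.

There are thus at most $m^{12}$ vectors $v_{UV}$ with $U,V\in\mathcal Z^*$, and (b) applies to them with $k=m-d$. Suppose that (a) and (b) hold. Then $B\in\mathcal C\subseteq\mathcal C^*$, and $B$ satisfies (3). Any other $B'\in\mathcal C$ satisfying (3) has $|v_{UV}^\top r(B'-B)|\le6\epsilon$ for all $U,V\in\mathcal Z$. By Lemma B.1 i), it has the same graph as $B$. ∎

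### C. Lower Bounds in Theorem 3.1

Take $\overline\Sigma=0$. Let $\Gamma=I+\beta\mathbf 1\mathbf 1^\top$ on $\mathbb R^S$, and put $\|X\|_\beta=\|\Gamma^{-1/2}X\Gamma^{-1/2}\|_F\le\|X\|_F$. The eigenvalues of $\Gamma$ are $1$ and $1+m\beta$. For symmetric $X$ and $\beta>0$, this gives
$$\|X\|_\beta^2\le\|\Pi X\Pi\|_F^2+\frac2\beta\Big\|\frac{\Pi X\mathbf 1}{m}\Big\|_2^2+\frac1{\beta^2}\Big(\frac{\mathbf 1^\top X\mathbf 1}{m^2}\Big)^2.\tag{6}$$

**Lemma C.1 (Two networks).** *For interaction matrices $A$ and $A'$, put $D_j=[A'^j]_S-[A^j]_S$ and $\Lambda=\sum_{j\ge1}(j+1)\|D_j\|_\beta$. Any test between them with both error probabilities at most $\delta$ requires $n\ge c\ell/\Lambda^2$.*

*Proof.* The observed spectral density under $A$ is
$$\big[(I-2A\cos\theta+A^2)^{-1}\big]_S+\beta|1-\rho e^{\mathrm i\theta}|^{-2}\mathbf 1\mathbf 1^\top\succeq\Gamma/4,$$
and similarly under $A'$. So the covariance matrices $\Omega,\Omega'$ of the $n$ samples dominate $I_n\otimes\Gamma/4$.

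The lag-$h$ covariances differ by $\sum_{i\ge0}D_{|h|+2i}$. The $\beta$-norms of these differences, summed over $h\in\mathbb Z$, total at most $\Lambda$. The sum of the two Kullback–Leibler divergences therefore obeys
$$\tfrac12\operatorname{tr}\big(\Omega^{-1}(\Omega'-\Omega)\Omega'^{-1}(\Omega'-\Omega)\big)\le8n\Lambda^2.$$
By the Bretagnolle–Huber inequality [14], the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $8n\Lambda^2\ge\log(1/(4\delta))\ge\ell/3$. ∎

For $K\subseteq S$ with $|K|\le d$, build a block diagonal matrix $A_{(K)}$ as follows. One block is $(\rho/d)\mathbf 1\mathbf 1^\top$ on $d$ nodes and meets $S$ exactly in $K$. Each other observed node lies in its own block $(\rho/q)\mathbf 1\mathbf 1^\top$ of size $q$, whose remaining nodes are latent.

This NDS belongs to the model, and its observed graph is the clique on $K$. Moreover, $A_{(K)}^j=\rho^{j-1}A_{(K)}$ for $j\ge1$. Letting $q\to\infty$ in Lemma C.1, an estimator that distinguishes $K$ from $K'$ for every $q$ requires
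$$n\ge cd^2\ell\,/\,\|X\|_\beta^2,\qquad X=\mathbf 1_{K'}\mathbf 1_{K'}^\top-\mathbf 1_K\mathbf 1_K^\top.$$
We make three choices.

i) Take $K=\{1,2\}$ and $K'=\{3,4\}$. Then $\|X\|_\beta^2\le8$, so $n\ge cd^2\ell$.

ii) If $m\le2d$, take $|K|=\max(2,m-d)$ and $K'=S\setminus K$. Both sizes lie in $[2,d]$, and $X=u\oplus u$ with $u=\frac12\mathbf 1-\mathbf 1_K$. For $\beta\ge1$, (6) gives $\|X\|_\beta^2\le2|K|/\beta+1/\beta^2\le3|K|/\beta$. Hence $n\ge cd^2\ell\beta/\max(1,m-d)$.

iii) If $m\le d$, take $K=\emptyset$ and $K'=S$. Then $\|X\|_\beta\le1/\beta$, so $n\ge cd^2\ell\beta^2$.

Recovery distinguishes the two networks in all three cases. In i) and ii), so does ranking: compare the score of a pair in $K$ with that of a pair in $K'$. Combining these bounds completes the proof of Theorem 3.1. ∎

### D. Proof of Theorem 3.2

A switching vector satisfies $u_i+u_j\in\{0,\pm1\}$ for $i\ne j$. Considering triples of nodes shows that its entries are all integers or all half-integers. Order them as $u_1\ge\dots\ge u_m$. Then $u_2\le1/2$ and $u_{m-1}\ge-1/2$.

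In the integer case, $u_2=\dots=u_{m-1}=0$, with $u_1\in\{0,1\}$ and $u_m\in\{0,-1\}$. This gives the first three rows of the table.

In the half-integer case, suppose $u_1\ge3/2$. Then $u_1+u_2\le1$ forces $u_1=3/2$ and $u_2=\dots=u_{m-1}=-1/2$. Next, $u_{m-1}+u_m\ge-1$ forces $u_m=-1/2$. The case $u_m\le-3/2$ is symmetric. Otherwise all entries are $\pm1/2$. This gives the last two rows.

Finally, a vector on this list is a switching vector exactly when its pairs with sum $1$ are non-edges and its pairs with sum $-1$ are edges. These are the stated conditions. ∎

### E. Proof of Theorem 3.3

**Upper bounds.** Let $H$ be the true observed graph. Since $\tau$ annihilates every $u\oplus u$, Lemma 4.1(a) puts $\tau(M)$ within $30\epsilon$ of the integer array $\tau(H)$. So $\widehat\tau=\tau(H)$.

Conversely, suppose that $X$ is symmetric and $\tau(X)=0$. Then $X=u\oplus u$ off the diagonal, with $u_1=(X_{12}+X_{13}-X_{23})/2$ and $u_i=X_{1i}-u_1$. Two distinct graphs with the same $\tau$ therefore differ by a switching vector. This proves i), and also the upper bound in ii) for rigid $G$. For $\kappa(G)=0$, threshold $Y$ and use Lemma 4.1(c).

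Now let $0<\kappa=\kappa(G)<\infty$. Reject $G$ unless $\widehat\tau=\tau(G)$. If it is not rejected, then $H=G+u\oplus u$ off the diagonal, where $u$ is zero or a switching vector of $G$. Put $X=Y-G$ and
$$\widehat u_i=\tfrac12(X_{ij}+X_{ij'}-X_{jj'}),$$
where $j,j'$ are any two distinct nodes other than $i$. By (2) and Lemma 4.1(a), $\|\widehat u-u-r(\mathcal E)\|_\infty\le7.5\epsilon$.

Let $\mathcal V$ consist of the vectors $\Pi u'/\|\Pi u'\|_2^2$, over all switching vectors $u'$ of $G$. The table gives $\|v\|_1\le2$ and $\|v\|_2^2\le1/\kappa$ for $v\in\mathcal V$. A clique and an independent set share at most one node, so $G$ has at most $(m+1)^2$ split partitions. Hence $|\mathcal V|\le m^{12}$.

Lemma 4.1(b) applies with $k=\kappa\in[3/4,d]$ and gives $|v^\top(\widehat u-u)|\le18\epsilon$ on $\mathcal V$. Accept $G$ if $|v^\top\widehat u|<1/2$ for all $v\in\mathcal V$. This is correct when $u=0$. It is also correct when $u\ne0$, since then $v^\top u=1$ for some $v\in\mathcal V$.

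**Lower bounds.** First compare $G$, without latent nodes, with the graph obtained by toggling one pair. Then $\|D_j\|_F\le2j\rho^j/d$, and Lemma C.1 gives $n_G\ge cd^2\ell$. It remains to treat $\kappa=\kappa(G)<\infty$ and $\beta\ge1$.

*Step 1: a latent extension of $G$.* Let $u$ attain $\kappa$. It is not in the last row of the table, since $e_p$ or $-e_p$ would then give a smaller value. Let $T$ be a latent copy of $S$. Define $w$ on $T$ by $w=0$ if $u=e_p-e_q$, and $w=u$ otherwise. In every case,
$$\textstyle\sum w=\sum u,\qquad u_i-w_j\in\{0,\pm1\},\qquad\|\Pi w\|_2^2\le\kappa.$$
Put $h=2\sum u$, an integer with $|h|\le m$, and let $h_\pm=\max(\pm h,0)$. Build a graph as follows.

i) Place $G$ on $S$, and the switched graph $G+u\oplus u$ on $T$.

ii) Join $i\in S$ to $j\in T$ whenever $u_i>w_j$.

iii) Add $|h|$ *hubs*, each joined to all of $S$ if $h>0$, or to all of $T$ if $h<0$.

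iv) Add *connectors*, each with one neighbor in $S$ and one in $T$, so that $i\in S$ and $j\in T$ meet, respectively,
$$b_i=\lambda+mu_i-2\deg_T(i)-h_+,\qquad b'_j=\lambda-mw_j-2\deg_S(j)-h_-$$
connectors. Here $\deg_T$ and $\deg_S$ count neighbors in $T$ and in $S$.

The numbers in iv) differ from one another by integers. Choose $\lambda$ so that the smallest equals one; the largest is then at most $5m+1$. Also $\sum b_i-\sum b'_j=m(\sum u+\sum w-h)=0$, so the connectors exist. All degrees are at most $8m\le d$.

*Step 2: switching.* Let $L$ be the Laplacian of this graph, and put $s=\mathbf 1_S-\mathbf 1_T$. The construction gives $Ls=\lambda s+mz$, where $z$ equals $u$ on $S$, $w$ on $T$, $-\operatorname{sign}h$ on the hubs, and $0$ on the connectors. Note that $s^\top z=0$. The reflection $Q=I-ss^\top/m$ of [9] therefore satisfies
$$L':=QLQ=L-sz^\top-zs^\top.$$
Off the diagonal, the adjacency matrix changes by $u_i+u_j$ within $S$, by $-(w_i+w_j)$ within $T$, and by $w_j-u_i$ between $i\in S$ and $j\in T$. The hubs change sides, and the connectors are unchanged.

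All resulting entries lie in $\{0,1\}$, and $L'\mathbf 1=0$. So $L'$ is the Laplacian of a simple graph, again with degrees at most $8m$. Its observed graph differs from $G$. Put $A=\rho(I-L/d)$ and $A'=QAQ=\rho(I-L'/d)$.

*Step 3: the three terms of (6).* The reflection fixes every zero-sum vector $v$ supported on $S$, and it maps $\mathbf 1_S$ to $\mathbf 1_T$. Hence
$$\Pi D_j\Pi=0,\qquad v^\top D_j\mathbf 1=-v^\top A^js,\qquad \mathbf 1^\top D_j\mathbf 1=\mathbf 1_T^\top A^j\mathbf 1_T-\mathbf 1_S^\top A^j\mathbf 1_S.$$
Since $\|L\|\le16m$, we have $\|A^j-\rho^jI\|\le16j\rho^jm/d$. Therefore $|\mathbf 1^\top D_j\mathbf 1|/m^2\le32j\rho^j/d$.

For the middle term, let $P$ project onto the vectors that are constant on each of four cells: $S$, $T$, the hubs, and the connectors. For any cell $W$, the vector $L\mathbf 1_W$ is constant on the hubs and on the connectors. On $S$ it is a function of $u_i$, and on $T$ a function of $w_j$, bounded in modulus by $8m$. Distinct values of $u$, and of $w$, differ by at least one. Comparing variances gives
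$$\|(I-P)L\mathbf 1_W\|_2^2\le Cm^2\kappa.$$
The left side vanishes when $W$ is the set of hubs, and each other cell has at least $m$ nodes. Thus $\|(I-P)LP\|\le C\sqrt{m\kappa}$, and the same bound holds for the commutator $LP-PL$. Telescoping yields
$$\|A^jP-PA^j\|\le Cj\rho^j\sqrt{m\kappa}/d.$$
As $Pv=0$ and $Ps=s$, we have $v^\top A^js=v^\top(A^jP-PA^j)s$. With $\|s\|_2=\sqrt{2m}$, this gives $\|\Pi D_j\mathbf 1\|_2/m\le Cj\rho^j\sqrt\kappa/d$.

By (6), $\Lambda^2\le Cd^{-2}(\kappa/\beta+1/\beta^2)$. Lemma C.1 now gives $n_G\ge cd^2\ell\beta^2$ if $\kappa=0$, and $n_G\ge cd^2\ell\beta/\kappa$ if $\kappa\ge3/4$. ∎
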